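# The Critical Penalty Of Secant Penalized BFGS: A Sharp Threshold For Exact Convergence Under Persistent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secant penalized BFGS (SP-BFGS) replaces the overwriting of curvature information in BFGS by a form of averaging. We ask what this averaging produces in the long run when gradients carry centered noise that never decays. For smooth strongly convex functions, we show that the update can generate its own decreasing step size, so that the iterates converge to the exact minimizer, and we locate the parameters for which this happens. Let $A$ be the Hessian and $\Sigma$ the noise covariance at the minimizer, and let $\beta$ be the penalty parameter. With the unit step, the threshold is $\beta\lambda_{\max}(A^{-1}\Sigma)=1$ in every dimension. Below it, the method converges from any starting point with probability tending to one as the initial inverse Hessian approximation is scaled down. Above it, convergence has probability zero from every initialization. Steps shorter than one give convergence in the same sense for every penalty, and steps longer than one never do. On convergent runs with a short step, the Hessian approximation grows linearly and estimates $\Sigma$. With the unit step and a subcritical penalty, all of its eigenvalues grow like $k^{1/2+o(1)}$. No bounds on the eigenvalues are assumed or enforced.

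**Keywords:** Quasi-Newton Methods · Secant Condition · Stochastic Approximation · Lamperti Problem · Noise Robust Optimization

## 1 Introduction

A quasi-Newton method learns curvature from differences of gradients. When the gradients are noisy and the steps become short, these differences consist mostly of noise. Irwin and Haber [10] responded by turning the secant condition into a penalty. Their SP-BFGS update moves the inverse Hessian approximation only part of the way towards the BFGS update, and they suggest informally that the resulting matrix should act as an average inverse Hessian from which the noise has been removed.

However, each measured gradient is used both to form a step and to form the gradient difference paired with that step. The noise in a curvature pair is therefore correlated with the step, and need not average out. This raises a question: *what does the SP-BFGS matrix do once noise dominates, and what does this mean for the iterates?*

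Existing theory stops before this regime. Irwin and Haber [10] prove convergence to a neighborhood of the minimizer when the eigenvalues of the matrices stay in a fixed interval. Berglund, Zhang and Johansson [2] prove a result of the same kind for a related update, restricting the penalty to enforce such an interval. The analyses of BFGS in [18, 20] lengthen the differencing interval and also reach a neighborhood. These works allow adversarial noise, for which exact convergence is impossible, whereas our noise is centered.

For centered noise, Carlon, Espath and Tempone [5] derive the SP-BFGS formula from a Bayesian model. They analyze it under eigenvalue bounds, with a step size tied to the target accuracy. They use one sample at both ends of each curvature pair, as does the recent work [12], and this is unavailable when the noise cannot be replayed. Exact convergence results for stochastic quasi-Newton methods, such as those in [15, 19], use safeguarded matrices and a prescribed decreasing step size.

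We find that SP-BFGS needs none of these devices, because its Hessian approximation accumulates products of consecutive gradients. Such products have long been used deliberately to control step sizes [7, 11]. The closest rule we know is GradaGrad [6], a scalar or diagonal method that reparametrizes and clips its negative increments. Pesme, Dieuleveut and Flammarion [16] observed that at stationarity these products have a small mean compared with their fluctuations. For SP-BFGS with the unit step, the mean and the fluctuations act on the same time scale. The result is a matrix version of Lamperti's problem on processes with asymptotically zero drift [8, 14], coupled to the iterates.

### 1.1 Contributions

1. Section 2 states the algorithm and the noise model.
2. Section 3 derives the averaged dynamics of the Hessian approximation and constructs a Lyapunov function that works up to the exact threshold.
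3. Section 4 decides whether exact convergence occurs for every step size and every positive penalty, apart from one critical pair. It also describes the matrices and iterates on convergent runs.
4. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Mathematical Background

### 2.1 SP-BFGS Setup

We minimize $\phi:\mathbb R^n\to\mathbb R$ using one measurement $g_k=\nabla\phi(x_k)+e_k$ per iteration. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{sym}X=(X+X^T)/2$. Given $x_0$ and $H_0\succ0$, set
$$
s_k=-\alpha_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,\qquad \beta_k=\beta+N_s|s_k|,
$$
where $\beta>0$ and $N_s\ge0$. This covers constant penalties and the form of penalty used in the experiments of [10]. If the curvature condition $s_k^Ty_k>-1/\beta_k$ holds, then
$$
H_{k+1}=H_k-\omega_k(H_ky_ks_k^T+s_ky_k^TH_k)+\gamma_k(1+\omega_ky_k^TH_ky_k)s_ks_k^T, \tag{1}
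$$
with $\gamma_k=(s_k^Ty_k+1/\beta_k)^{-1}$ and $\omega_k=(s_k^Ty_k+2/\beta_k)^{-1}$. Otherwise, any recovery procedure returning a positive definite matrix may be used, such as skipping the update.

By Lemma 1 and Theorem 2 of [10], the matrix (1) is positive definite and $B_k=H_k^{-1}$ satisfies, after rearrangement,
$$
B_{k+1}-B_k=\beta_k\,\frac{-(1+\nu)B_ks_ks_k^TB_k+\operatorname{sym}(B_ks_ky_k^T)+\tfrac14\xi\,y_ky_k^T}{1+(1+\nu)\xi}, \tag{2}
$$
where
$$
\xi=\beta_ks_k^TB_ks_k,\qquad \nu=\frac{\beta_ky_k^TH_ky_k+(\beta_ks_k^Ty_k)^2}{4(1+\beta_ks_k^Ty_k)}.
$$

We allow two step size rules. The first is a constant $\alpha_k=\alpha>0$. The second backtracks from $\alpha$ by a fixed factor until the relaxed Armijo condition of [1, 10] holds:
$$
f(x_k+s_k)\le f(x_k)+c_1g_k^Ts_k+2\epsilon_A .
$$
Here $f$ denotes measured function values, $|f-\phi|\le\bar\epsilon_f$, and we require $\epsilon_A>\bar\epsilon_f$. Consequently, for $x_k$ in a bounded set, all sufficiently short trial steps are accepted.

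### 2.2 Noise Model And Normalization

Let $\mathcal F_k$ contain everything generated before $e_k$ is drawn, and write $E_k=E[\,\cdot\mid\mathcal F_k]$. Thus $x_k$ and $H_{k-1}$ are $\mathcal F_k$-measurable, while $H_k$ depends on $e_k$. We set $H_{-1}=H_0$.

**Assumption 1 (Strong Convexity).** The Hessian of $\phi$ is locally Lipschitz, and $mI\preceq\nabla^2\phi\preceq MI$ for some $m>0$.

Let $x^\star$ be the minimizer, $\phi^\star=\phi(x^\star)$, $\phi_k=\phi(x_k)$, and $A=\nabla^2\phi(x^\star)$.

**Assumption 2 (Centered Persistent Noise).** We have $|e_k|\le\bar\epsilon_g$, $E_ke_k=0$, and $E_ke_ke_k^T=\Sigma(x_k)$, where $\Sigma(\cdot)$ is locally Lipschitz and $\Sigma:=\Sigma(x^\star)\succ0$.

Both assumptions hold throughout. The decisive quantity is
$$
\kappa=\beta\,\lambda_{\max}(A^{-1}\Sigma).
$$

The update keeps its form if we use the variable $(\beta A)^{1/2}(x-x^\star)$, the objective $\beta(\phi-\phi^\star)$, the matrices $A^{1/2}H_kA^{1/2}$, and the penalties $\beta_k/\beta$. The noise then becomes $\beta^{1/2}A^{-1/2}e_k$. In Section 3 and the appendices we use these coordinates, so that
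$$
x^\star=0,\qquad\phi^\star=0,\qquad A=I,\qquad\beta_k=1+O(|s_k|),\qquad\|\Sigma\|=\kappa .
$$

## 3 Derivation Of The Averaged Dynamics

Write $\Delta Z_k=Z_{k+1}-Z_k$, and define the $\mathcal F_k$-measurable quantities
$$
u_k=\nabla\phi(x_k),\qquad h_k=\|H_{k-1}\|,\qquad q_k=u_k^TH_{k-1}u_k,\qquad\delta_k=|x_k|+h_k .
$$
In statements about one iteration we drop the index $k$ from these and from $x_k$, and write $B=B_{k-1}$ and $H=H_{k-1}$. The eigenvalues of $B$ are $\lambda_1\le\dots\le\lambda_n$, so $h=1/\lambda_1$. The positive deterministic constants $c,C$ may change from line to line.

### 3.1 Expanding The Update

**Lemma 1 (One Step Expansion).** *Suppose $|x_k|\le R$ and $h_k$ is sufficiently small in terms of $R$. Then iteration $k$ uses the step $\alpha$ and the update (1), and $B_k-B=O(1)$ and $H_k-H=O(h^2)$. With constants depending on $R$,*
$$
\Delta B_k=\alpha(1-\alpha)g_kg_k^T-\alpha\operatorname{sym}(g_kg_{k+1}^T)+O(h), \tag{3}
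$$
$$
E_k\Delta B_k=\alpha(1-\alpha)\Sigma(x)-\alpha^2uu^T+O(h), \tag{4}
$$
$$
\Delta\phi_k=O(\delta h),\qquad E_k\Delta\phi_k=-\alpha q+O(h^2). \tag{5}
$$
*If $\alpha=1$ and $V_k=x_k^TB_kx_k$, then also*
$$
E_{k+1}\Delta B_k=O(\delta),\qquad E_k\Delta B_k=-uu^T+\operatorname{sym}(H\Sigma)+O(\delta h), \tag{6}
$$
$$
\Delta V_k=O(\delta),\qquad E_k\Delta V_k=-2|x|^2+\operatorname{Tr}(H\Sigma)+O\big(\delta(|x|^2+h)\big). \tag{7}
$$

*Proof.* See Appendix A.

By (4), noise inflates $B_k$ when $\alpha<1$ and deflates it when $\alpha>1$. At the customary quasi-Newton step $\alpha=1$, this effect vanishes to leading order.

A scalar heuristic, which is not used in the proofs, indicates what happens then. For $n=1$ and $N_s=0$, equation (2) reads $\Delta B_k=-g_kg_{k+1}/(1+H_kg_k^2)$. If $H$ is small and frozen, the iterate has stationary variance about $\kappa H/2$. By (6), the increment then has mean about $\kappa/(2B)$, while its variance is about $\kappa^2$. Hence $B_k/\kappa$ resembles a Bessel process of dimension $1+1/\kappa$, which tends to infinity exactly when $\kappa<1$.

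### 3.2 Eliminating The Iterate

For the rest of this section, $\alpha=1$. We remove the term $uu^T$ from (6) by the perturbed test function method [13].

Let $F$ be a smooth function of a positive definite matrix $B$. Let $D(B)$ be its gradient, and let $Q(B)$ be the symmetric solution of $HQ+QH=2D$. We call $F$ *admissible* on a set $\mathcal D$ if, for each $B\in\mathcal D$, the derivative bounds
$$
\|F^{(i)}\|\le C\lambda_1(B)^{-i},\qquad\|Q^{(i-1)}\|\le C\lambda_1(B)^{1-i}\qquad(i=1,2,3)
$$
hold on the ball of radius $c\lambda_1(B)$ about $B$.

Let $W=\operatorname{sym}(e\tilde e^T)$, where $e$ and $\tilde e$ are independent and centered with covariance $\Sigma$. For symmetric $X$ we have $E\langle X,W\rangle^2=\operatorname{Tr}(X\Sigma X\Sigma)$. Define
$$
\mathcal LF(B)=\operatorname{Tr}(DH\Sigma)-\tfrac12\operatorname{Tr}(HQH\Sigma)+\tfrac12E\,F''(B)[W,W]. \tag{8}
$$
If $F$ depends only on the eigenvalues, then $D$ commutes with $B$. In that case $Q=BD$, and the first two terms add up to $\frac12\operatorname{Tr}(DH\Sigma)$.

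**Lemma 2 (Averaging Formula).** *Let $F$ be admissible on $\mathcal D$, and put $\Phi_k=F(B_k)-\frac12u_k^TQ(B_k)u_k$. If $B_{k-1}\in\mathcal D$ and $\delta_k$ is sufficiently small, then $\Delta\Phi_k=O(h)$, $\Phi_j=F(B_{j-1})+O(\delta_k)$ for $j=k,k+1$, and*
$$
E_k\Delta\Phi_k=\mathcal LF(B)+O\big(\delta h^2+h|x|^4+|x|^2\sqrt{hq}\big). \tag{9}
$$

*Proof.* See Appendix B.

### 3.3 Constructing A Lyapunov Function

To keep $H_k$ small, we must keep every eigenvalue of $B_k$ large. The obvious choice $-\log\det B$ loses a factor of the dimension: for $\Sigma=\kappa I$, its drift at $B=I$ is negative only if $\kappa<2/(n+1)$. We instead combine sums of squared minors of all orders. Determinants and symmetric polynomials are established tools for Wishart processes [3, 9], whose generators differ from (8).

**Lemma 3 (Lyapunov Function Up To The Threshold).** *If $\kappa<1$, there are a function $U$, admissible on the whole positive definite cone, and weights $\pi_i>0$ with sum one, such that*
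$$
U(B)=-\sum_{i=1}^n\pi_i\log\lambda_i+O(1),\qquad\mathcal LU(B)\le-c\lambda_1^{-2}.
$$

*Proof.* See Appendix C.

## 4 Exact Convergence Of SP-BFGS

We now return to the original coordinates.

### 4.1 The Threshold

**Theorem 1 (Exact Convergence).** *Suppose that $\alpha<1$, or that $\alpha=1$ and $\kappa<1$. Fix any $x_0$ and any $\bar H\succ0$, and take $H_0=\bar H/L$. Then*
$$
P(x_k\to x^\star)\to1\qquad\text{as }L\to\infty .
$$

*Proof.* See Appendix E.

The scaling of $H_0$ plays the role of the small step hypothesis in Theorem 4 of [10]. It is imposed only at the start, and the matrices evolve freely afterwards.

**Theorem 2 (Permanent Noise Floor).** *Suppose that $\alpha>1$, or that $\alpha=1$ and $\kappa>1$. There is a constant $r>0$ such that, for every $x_0$ and every $H_0\succ0$,*
$$
\limsup_{k\to\infty}|x_k-x^\star|\ge r\qquad\text{almost surely.}
$$

*Proof.* See Appendix F.

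For the unit step, the critical penalty is therefore
$$
\beta_{\rm crit}=1/\lambda_{\max}(A^{-1}\Sigma).
$$
It does not depend on the slope $N_s$, the line search constants, the recovery procedure, or higher moments of the noise. A single direction $w$ with $\beta w^T\Sigma w>w^TAw$ prevents convergence.

The choice $\beta<m/\bar\epsilon_g^2$ is always subcritical. For noise uniform in a ball, $\beta_{\rm crit}=(n+2)\lambda_{\min}(A)/\bar\epsilon_g^2$. For the quadratic and the noise in Section 6.1 of [10], this value is $0.06$.

### 4.2 What The Update Learns

**Theorem 3 (Asymptotics Of Convergent Runs).** *For any $x_0$ and $H_0\succ0$, the following hold almost surely on the event $\{x_k\to x^\star\}$.*

*(a) If $\alpha<1$, then $B_k/k\to\alpha(1-\alpha)\beta\,\Sigma$.*

*(b) If $\alpha=1$ and $\kappa<1$, then every eigenvalue of $B_k$ is $k^{1/2+o(1)}$. With $\bar x_k=\frac1k\sum_{j<k}x_j$,*
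$$
\phi(x_k)-\phi^\star\le k^{-1/2+o(1)},\qquad\phi(\bar x_k)-\phi^\star\le k^{-1+o(1)}.
$$
*If in addition $\phi$ is quadratic, then for every $\varepsilon>0$,*
$$
\bar x_k-x^\star=-A^{-1}\frac1k\sum_{j<k}e_j+O(k^{-3/4+\varepsilon}).
$$

*Proof.* See Appendix G.

The Hessian does not appear in the limit in (a). With a short step, SP-BFGS becomes a stochastic gradient method whose gain is proportional to $(k\Sigma)^{-1}$. With the unit step it produces gains of order $k^{-1/2+o(1)}$. On quadratics, its averaged iterate then has the same leading error as Polyak–Ruppert averaging with a designed step size schedule [17].

## 5 Final Remarks

On the convergent runs described above, the SP-BFGS matrix $H_k$ does not approach the inverse Hessian. It tends to zero, and this decay is what removes the noise from the iterates. With the unit step, the decay can be sustained when $\beta\Sigma\prec A$, and it cannot when $\beta\Sigma\not\preceq A$.

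We have not settled the boundary case $\alpha=\kappa=1$, nor whether the probability in Theorem 1 equals one for a fixed $H_0$. The pure rule $\beta_k=N_s|s_k|$ has a different scaling and is not covered. Our results are asymptotic and concern the regime $N_s|s_k|\ll\beta$. They do not predict the finite budget experiments of [10], which take $\beta=10^{-10}$ and $\epsilon_A=\bar\epsilon_f$.

## References

1. Berahas, A.S., Byrd, R.H., Nocedal, J.: Derivative-free optimization of noisy functions via quasi-Newton methods. SIAM J. Optim. 29 (2019)
2. Berglund, E., Zhang, J., Johansson, M.: Soft quasi-Newton: guaranteed positive definiteness by relaxing the secant constraint. arXiv:2403.02448
3. Bru, M.-F.: Wishart processes. J. Theoret. Probab. 4 (1991)
4. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26 (1989)
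5. Carlon, A., Espath, L., Tempone, R.: Efficient stochastic BFGS methods inspired by Bayesian principles. arXiv:2507.07729
6. Defazio, A., Zhou, B., Xiao, L.: Grad-GradaGrad? A non-monotone adaptive stochastic gradient method. arXiv:2206.06900
7. Delyon, B., Juditsky, A.: Accelerated stochastic approximation. SIAM J. Optim. 3 (1993)
8. Denisov, D., Korshunov, D., Wachtel, V.: Markov Chains with Asymptotically Zero Drift: Lamperti's Problem. Cambridge University Press (2025)
9. Graczyk, P., Małecki, J.: Wallach sets and squared Bessel particle systems. arXiv:1602.01597
10. Irwin, B., Haber, E.: Secant penalized BFGS: a noise robust quasi-Newton method via penalizing the secant condition. arXiv:2010.01275
11. Kesten, H.: Accelerated stochastic approximation. Ann. Math. Statist. 29 (1958)
12. Ko, J., Parshakova, T., Cai, D., Gower, R.M.: SoftServe: a scalable quasi-Newton method for deep learning. arXiv:2610.02182
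13. Kushner, H.J.: Approximation and Weak Convergence Methods for Random Processes. MIT Press (1984)
14. Lamperti, J.: Criteria for the recurrence or transience of stochastic process. I. J. Math. Anal. Appl. 1 (1960)
15. Mokhtari, A., Ribeiro, A.: RES: regularized stochastic BFGS algorithm. arXiv:1401.7625
16. Pesme, S., Dieuleveut, A., Flammarion, N.: On convergence-diagnostic based step sizes for stochastic gradient descent. arXiv:2007.00534
17. Polyak, B.T., Juditsky, A.B.: Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. 30 (1992)
18. Shi, H.-J.M., Xie, Y., Byrd, R., Nocedal, J.: A noise-tolerant quasi-Newton algorithm for unconstrained optimization. arXiv:2010.04352
19. Wang, X., Ma, S., Goldfarb, D., Liu, W.: Stochastic quasi-Newton methods for nonconvex stochastic optimization. arXiv:1607.01231
20. Xie, Y., Byrd, R.H., Nocedal, J.: Analysis of the BFGS method with errors. SIAM J. Optim. 30 (2020)

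## A Proof Of Lemma 1

For $k\ge1$ we have $|s_{k-1}|\le\alpha h\big(M(R+|s_{k-1}|)+\bar\epsilon_g\big)$. Hence $s_{k-1}=O(h)$ and $y_{k-1}=O(1)$. For small $h$, the first trial step of iteration $k-1$ is accepted and the curvature condition holds. Equations (1) and (2) give $H_k-H=O(h^2)$ and $B_k-B=O(1)$; for $k=0$ these differences are zero. The same reasoning now applies to iteration $k$.

In (2), substitute $B_ks_k=-\alpha g_k$ and use $\xi,\nu,\beta_k-1=O(h)$. This gives (3). Since $E_{k+1}g_{k+1}=u_{k+1}=u+O(h)$, we obtain (4). Taylor's theorem and $s_k=-\alpha Hg_k+O(h^2)$ give (5).

Let $\alpha=1$. Keeping one more order in (2) yields
$$
\Delta B_k=-\frac{\beta_k}{1+\xi}\operatorname{sym}(g_kg_{k+1}^T)+\frac14\Big[(g_k^THg_k)y_ky_k^T-(y_k^THy_k)g_kg_k^T\Big]+O(h^2).
$$
The factor $\beta_k/(1+\xi)=1+O(h)$ is $\mathcal F_{k+1}$-measurable, and $u_{k+1}=u-Hg_k+O(\delta h)=O(\delta)$. Applying $E_{k+1}$ to the first term therefore gives
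$$
-\operatorname{sym}(g_ku^T)+\operatorname{sym}(Hg_kg_k^T)+O(\delta h).
$$
This is $O(\delta)$, and its $E_k$-expectation is $-uu^T+\operatorname{sym}(H\Sigma)+O(\delta h)$.

The bracket is $O(h)$. Replacing $g_k,g_{k+1}$ in it by $e_k,e_{k+1}$ costs $O(\delta h)$. Its $E_{k+1}$-expectation is thus
$$
(e_k^THe_k)\Sigma-\operatorname{Tr}(H\Sigma)e_ke_k^T+O(\delta h),
$$
and the two displayed terms cancel under $E_k$ up to $O(\delta h)$. This proves (6).

Finally,
$$
\Delta V_k=-2x^Tg_k+g_k^TH_kg_k+x_{k+1}^T\Delta B_k\,x_{k+1}.
$$
By (6), the last term has $E_{k+1}$-expectation $O(\delta^3)$. Together with $u=x+O(|x|^2)$, this proves (7). ∎

## B Proof Of Lemma 2

The matrices $B_k$ and $B_{k+1}$ lie within $O(1)$ of $B$, so the admissibility bounds apply. They give the two pathwise assertions directly. They also give
$$
F(B_{k+1})-F(B_k)=\langle D(B_k),\Delta B_k\rangle+\tfrac12F''(B)[\Delta B_k,\Delta B_k]+O(h^3).
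$$
The difference $D(B_k)-D(B)=O(h^2)$ is $\mathcal F_{k+1}$-measurable. By (6), it contributes $O(\delta h^2)$ in expectation. By (3), $\Delta B_k=-\operatorname{sym}(e_ke_{k+1}^T)+O(\delta)$. With $D=D(B)$ and $Q=Q(B)$, we obtain
$$
E_k[F(B_{k+1})-F(B_k)]=-u^TDu+\operatorname{Tr}(DH\Sigma)+\tfrac12EF''(B)[W,W]+O(\delta h^2). \tag{10}
$$

The increment of $\frac12u_k^TQ(B_k)u_k$ equals
$$
u^TQ\,\Delta u_k+\tfrac12\Delta u_k^TQ\,\Delta u_k+\tfrac12u^TQ'(B)[\Delta B_k]u+O(\delta h^2).
$$
We take the expectations of the three terms in turn.

- We have $E_k\Delta u_k=-\nabla^2\phi(x)Hu+O(h^2)$, $u^TQHu=u^TDu$, and $|Hu|\le\sqrt{hq}$. The first term gives $-u^TDu+O(|x|^2\sqrt{hq}+\delta h^2)$.
- Since $\Delta u_k=-He_k+O(\delta h)$, the second gives $\frac12\operatorname{Tr}(HQH\Sigma)+O(\delta h^2)$.
- By (6), the third gives $O\big(h|x|^2(|x|^2+h)\big)$.

Subtracting these from (10) proves (9). ∎

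## C Proof Of Lemma 3

For a square matrix $B$ and $1\le j\le n$, let $P_j(B)$ be the sum of the squares of all minors of order $n-j+1$, and let $G_j=\log P_j$. By the Cauchy–Binet formula, $P_j$ is the elementary symmetric polynomial of that degree in the squared singular values. In particular, $G_j=2\sum_{i\ge j}\log\lambda_i+O(1)$ on the positive definite cone.

Fix $B\succ0$ and work in an orthonormal basis with $B=\operatorname{diag}(\lambda_i)$. A subscript $J$ denotes the leading $j\times j$ block. Put
$$
\Pi=\prod_{i>j}\lambda_i,\qquad\zeta=\lambda_j/\lambda_{j+1},\qquad\rho=\|B_J\|_F\in[\lambda_j,\sqrt n\,\lambda_j],
$$
with $\lambda_{n+1}=\infty$.

Expand a minor of $B+\lambda_jX$ into products of $n-j+1$ factors. Each factor is either some $\lambda_jX_{ab}$ or some $\lambda_i$, and no index $i$ is used twice. Each product has coefficient at most $\lambda_j\Pi$ in absolute value. The bound improves to $\zeta\lambda_j\Pi$ unless all of $\lambda_{j+1},\dots,\lambda_n$ occur. Products containing all of them appear only in the minors with rows $\{a,j+1,\dots,n\}$ and columns $\{b,j+1,\dots,n\}$, where $a,b\le j$. There they sum to $\Pi(B+\lambda_jX)_{ab}$. Therefore
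$$
\frac{P_j(B+\lambda_jX)}{(\lambda_j\Pi)^2}=\|B_J/\lambda_j+X_J\|_F^2+\big(\text{a polynomial in }X\text{ with coefficients }O(\zeta)\big). \tag{11}
$$

The left side has bounded coefficients and is at least one at $X=0$. Hence the $i$th derivative of $G_j$ is $O(\lambda_j^{-i})$ within distance $c\lambda_j$ of $B$. For symmetric $Z$ and positive definite $B'$, the matrix $Q$ associated with $G_j$ satisfies
$$
\langle Q(B'),Z\rangle=\frac{d}{da}G_j\big((I+aZ)B'\big)\Big|_{a=0}.
$$
By Cauchy–Binet, $P_j\big((I+aZ)(B+\lambda_jX)\big)/(\lambda_j\Pi)^2$ is a polynomial in $(aZ,X)$ with bounded coefficients. Thus $Q^{(i)}=O(\lambda_j^{-i})$ on the same ball, and $G_j$ is admissible.

We now bound $\mathcal LG_j$ from below. We have $\partial P_j/\partial\lambda_i\ge0$ for all $i$, and $\partial P_j/\partial\lambda_i\ge2\lambda_i\Pi^2$ for $i\le j$. By (11), the first order part satisfies
$$
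\tfrac12\operatorname{Tr}(DH\Sigma)\ge\frac{\Pi^2}{P_j}\operatorname{Tr}\Sigma_J\ge\frac{\operatorname{Tr}\Sigma_J}{\rho^2}-\frac{C\zeta}{\lambda_j^2}.
$$
Again by (11), the second order part is within $C\zeta/\lambda_j^2$ of
$$
E\left[\frac{\|W_J\|_F^2}{\rho^2}-\frac{2\langle B_J,W_J\rangle^2}{\rho^4}\right]\ge-\frac{E\langle B_J,W_J\rangle^2}{\rho^4}\ge-\frac{\|\Sigma_J\|^2}{\rho^2}\ge-\frac{\kappa\operatorname{Tr}\Sigma_J}{\rho^2}.
$$
The first inequality is Cauchy–Schwarz. Since $\kappa<1$ and $\Sigma\succ0$,
$$
\mathcal LG_j\ge(1-\kappa)\frac{\operatorname{Tr}\Sigma_J}{\rho^2}-\frac C{\lambda_j\lambda_{j+1}}\ge\frac{c'}{\lambda_j^2}-\frac{C'}{\lambda_{j+1}^2}.
$$

Choose $\mu_j>0$ with $c'\mu_{j+1}\ge C'\mu_j$, scaled so that $2\sum_j(n-j+1)\mu_j=1$. Then $U=-\sum_j\mu_jG_j$ satisfies $\mathcal LU\le-c'\mu_1\lambda_1^{-2}$. The weights are $\pi_i=2\sum_{j\le i}\mu_j$. ∎

## D Auxiliary Results

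An argument started at a time $k_0$, which may be a stopping time, is conditional on $\mathcal F_{k_0}$, and its sums begin at $k_0$. In each application of the next lemma, Lemma 1 makes the stopped variables bounded at every fixed time.

**Lemma 4 (Martingale Estimates).** *Let $Z_k$ be real and $\mathcal F_{k+1}$-measurable, and let $\tau>k_0$ be a stopping time. For $k<\tau$, suppose $|\Delta Z_k|\le a_k$ with $a_k$ being $\mathcal F_k$-measurable, and put $d_k=E_k\Delta Z_k$.*

*(a) $EZ_{k\wedge\tau}=EZ_{k_0}+E\sum_{j<k\wedge\tau}d_j$.*

*(b) For $\theta,r>0$, with probability at least $1-2e^{-\theta r}$,*
$$
Z_k\le Z_{k_0}+\sum_{j<k}(d_j+\theta a_j^2)+r\qquad\text{for all finite }k\in[k_0,\tau].
$$

*(c) If $a_k\le C(k+1)^{-\mu}$ with $0\le\mu<\frac12$, then almost surely $Z_{k\wedge\tau}-\sum_{j<k\wedge\tau}d_j=O(k^{1/2-\mu+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* The variables $\mathbf 1_{j<\tau}(\Delta Z_j-d_j)$ are $\mathcal F_{j+2}$-measurable and have $E_j$-expectation zero. This gives (a). Those with even $j$, and those with odd $j$, form martingale difference sequences. Apply Hoeffding's lemma with parameter $2\theta$ and the maximal inequality for nonnegative supermartingales. Each of the two partial sums ever exceeds its own $\theta\sum a_j^2+r/2$ with probability at most $e^{-\theta r}$, which gives (b). For (c), apply (b) to $\pm Z$ with $\theta=k^{\mu-1/2}$ and $r=k^{1/2-\mu+\varepsilon}$, and use the Borel–Cantelli lemma. ∎

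For vectors and matrices, we apply the lemma to each entry and its negative.

**Lemma 5 (Small Iterates Force Small Matrices).** *There is a constant $C$ such that, for all sufficiently small $r$, we have $\limsup h_k\le Cr$ almost surely on $\{\limsup|x_k|<r\}$. In particular, $\delta_k\to0$ almost surely on $\{x_k\to0\}$.*

*Proof.* Let $w_k$ be an $\mathcal F_k$-measurable unit eigenvector of $H_{k-1}$ for the eigenvalue $h_k$. When $|x_k|<r$, the variable $w_k^Te_k$ is bounded and has conditional variance bounded below. Hence $P(|w_k^Te_k|\ge c\mid\mathcal F_k)\ge c$.

Suppose $|x_{k-1}|,|x_k|,|x_{k+1}|<r$. The curvature condition holds at iteration $k-1$, and (1) gives $\|H_k-H_{k-1}\|\le Cr(1+h_k)$. Iteration $k$ did not backtrack, since it would then have rejected a trial step of length $O(r)$. Thus
$$
2r/\alpha\ge|H_kg_k|\ge h_k|w_k^Te_k|-Cr(1+h_k).
$$
For small $r$, the event $|w_k^Te_k|\ge c$ therefore forces $h_k\le C'r$. If $h_k>C'r$ infinitely often while eventually $|x_k|<r$, the conditional Borel–Cantelli lemma makes this event occur at infinitely many of those times. This is a contradiction. ∎

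Call a time $k$ *$(K,L)$-balanced* if
$$
(L/K)I\preceq B_{k-1}\preceq KL\,I\qquad\text{and}\qquad|x_k|^2\le K/L .
$$
For a starting time $k_0$, let $\tau_\eta=\inf\{k\ge k_0:\delta_k>\eta\}$.

**Lemma 6 (Return To A Balanced State).** *Let $\alpha=1$. There are constants $\eta_0$ and $K$ with the following property. For $\eta\le\eta_0$, any $k_0$, and any integer $L\ge\|B_{k_0-1}\|$, there is an $\mathcal F_{k_0}$-measurable time $k_1\ge k_0$ such that, with conditional probability at least $1/2$, either $\tau_\eta\le k_1$ or $k_1$ is $(K,L)$-balanced.*

*Proof.* We may assume $\tau_\eta>k_0$. Put $S_k=(L^2+\|B_k\|_F^2)^{1/2}$. This function of $B_k$ has Hessian bounded by $1/L$, so $\Delta S_k=\langle B,\Delta B_k\rangle/S_{k-1}+O(1/L)$. Since $\langle B,\operatorname{sym}(H\Sigma)\rangle=\operatorname{Tr}\Sigma$, equation (6) gives $E_k\Delta S_k\le C/L+C\delta h$.

Let
$$
Z_k=(n+1)S_k-\operatorname{Tr}B_k+\tfrac34V_k\ \ge\ S_k .
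$$
For $k<\tau_\eta$ and small $\eta_0$, equations (6) and (7) yield
$$
E_k\Delta Z_k\le\frac CL-\frac12|x|^2-\frac14\operatorname{Tr}(H\Sigma)+C\delta(|x|^2+h)\le\frac CL-c(|x|^2+h).
$$
As $Z_{k_0}\le CL$, Lemma 4(a) shows that for $k\le k_0+L^2$,
$$
ES_{k\wedge\tau_\eta}+cE\sum_{j<k\wedge\tau_\eta}(|x_j|^2+h_j)\le CL .
$$
Some $k_1$ in this window therefore satisfies
$$
E\Big[\mathbf 1_{k_1<\tau_\eta}\big(L|x_{k_1}|^2+Lh_{k_1}+\|B_{k_1-1}\|/L\big)\Big]\le C .
$$
Markov's inequality finishes the proof. ∎

**Lemma 7 (Trapping Below The Threshold).** *Let $\alpha=1$ and $\kappa<1$. Fix $K$ and $0<\varepsilon<1/100$, and suppose $k_0$ is $(K,L)$-balanced. With conditional probability tending uniformly to one as $L\to\infty$, the following hold for all $k\ge k_0$, where $t=L^2+k-k_0$:*
$$
t^{1/2-\varepsilon}I\preceq B_{k-1}\preceq t^{1/2+\varepsilon}I,\qquad\phi_k\le t^{-1/2+4\varepsilon}. \tag{12}
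$$

*Proof.* Let $\tau$ be the first time (12) fails. For large $L$ we have $\tau>k_0$. Let $\Phi_k$ correspond to the function $U$ of Lemma 3. Put $\varepsilon'=\pi_1\varepsilon/4$, fix an integer $\ell\ge1/\varepsilon$, and let $\theta>0$ be small. Let $Z_k$ be the sum of
$$
Z_k^{(1)}=t^{-1-2\varepsilon'}\|B_k\|_F^2,\qquad Z_k^{(2)}=(t^{1/2-4\varepsilon}\phi_k)^\ell,\qquad Z_k^{(3)}=t^{\theta(1/2-\varepsilon')}e^{\theta\Phi_k}.
$$
At $k_0$, each is bounded by a constant times a negative power of $L$. We bound their drifts for $k<\tau$, where $h\le t^{-1/2+\varepsilon}$ and $\delta\le Ct^{-1/4+2\varepsilon}$.

*First term.* By (6), $E_k\Delta\|B_k\|_F^2\le C+C\|B\|\delta h\le C$. Thus $E_k\Delta Z_k^{(1)}\le Ct^{-1-2\varepsilon'}$.

*Second term.* Strong convexity gives $q\ge2m\phi_k/\|B\|$, and (5) gives $|\Delta\phi_k|^2\le Ch^2(\phi_k+h^2)$. By Taylor's theorem,
$$
E_k\Delta(\phi_k^\ell)\le-ct^{-1/2-\varepsilon}\phi_k^\ell+Ch^2(\phi_k+h^2)^{\ell-1}.
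$$
The growth of the weight contributes $C\phi_k^\ell/t$, which the negative term absorbs. The resulting bound is negative unless $\phi_k\le Ct^{-1/2+3\varepsilon}$. Hence $E_k\Delta Z_k^{(2)}\le Ct^{-1/2-\ell\varepsilon}\le Ct^{-3/2}$.

*Third term.* The error in (9) is $O(t^{-5/4+7\varepsilon})=O(1/t)$. Let $\hat Z_k$ be $Z_k^{(3)}$ with $B_k$ replaced by $B$. It is $\mathcal F_k$-measurable, and $Z_k^{(3)}=\hat Z_k(1+O(\theta h))$. Lemmas 2 and 3 give
$$
E_k\Delta Z_k^{(3)}\le\hat Z_k\big(-c\theta h^2+C\theta^2h^2+C/t\big).
$$
Fix $\theta<c/(2C)$. The right side is positive only if $h^2=O(1/t)$. In that case $U(B)\le-\frac12\log t+O(1)$, so $\hat Z_k=O(t^{-\theta\varepsilon'})$. Thus $E_k\Delta Z_k^{(3)}\le Ct^{-1-\theta\varepsilon'}$.

The three bounds have sum $o(1)$ over $t\ge L^2$. By Lemma 4(a), $\sup_kEZ_{k\wedge\tau}=o(1)$.

It remains to check that $Z_\tau\ge1$ when $\tau<\infty$. Otherwise, at time $\tau$, the bound on $\phi_k$ in (12) holds, $\|B_\tau\|\le t^{1/2+\varepsilon'}$, and
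$$
\lambda_1(B_\tau)^{\pi_1}\|B_\tau\|^{1-\pi_1}\ge ct^{1/2-\varepsilon'}.
$$
This gives $\lambda_1(B_\tau)\ge ct^{1/2-\varepsilon/2}$. Since $B_{\tau-1}=B_\tau+O(1)$, all of (12) would hold at $\tau$ for large $L$, a contradiction. Hence $P(\tau<\infty)=o(1)$. ∎

## E Proof Of Theorem 1

Write $B_0=L\bar B$. Here $o(1)$ refers to $L\to\infty$.

**Step 1: approaching the minimizer.** If $\alpha<1$, fix $T\ge1$ and put $N=\lceil TL\rceil$. If $\alpha=1$, put $T=1$ and $N=\lceil L^{3/2}\rceil$. In both cases, $\Lambda_k:=L+(1-\alpha)k\le(T+2)L$ for $k\le N$. Set
$$
C_0=2\|\bar B\|+\bar\epsilon_g^2,\qquad c_0=\tfrac14e^{-\phi_0}\det\bar B\,\big(C_0(T+2)\big)^{1-n}.
$$
Let $\tau$ be the first time one of the following fails:
$$
\phi_k\le\phi_0+1,\qquad c_0L\,I\preceq B_{k-1}\preceq C_0\Lambda_kI . \tag{13}
$$
Before $\tau$, Lemma 1 applies with $h=O(1/L)$. Since $\Delta\log\det B_k=\operatorname{Tr}(H\Delta B_k)+O(h^2)$, the terms containing $q$ in (4) and (5) cancel:
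$$
E_k\Delta(\alpha\phi_k-\log\det B_k)=-\alpha(1-\alpha)\operatorname{Tr}(H\Sigma(x))+O(h^2)\le CL^{-2}.
$$
A related cancellation of gradient products against function values is used in [6].

Apply Lemma 4(b), with $\theta=L^{1/4}$ and $r=L^{-1/8}$, to this process, to $\phi_k$, and to $B_k/L$. All increments are $O(1/L)$, and $N/L^2=O(L^{-1/2})$. With probability $1-o(1)$, uniformly for $k\le N\wedge\tau$,
$$
\phi_k\le\phi_0+o(1),\qquad B_k\preceq B_0+\big((1-\alpha)\bar\epsilon_g^2k+o(L)\big)I,
$$
$$
\det(B_k/L)\ge(1-o(1))e^{-\phi_0}\det\bar B .
$$
The last two bounds imply $\lambda_1(B_k)\ge2c_0L$. So (13) holds at $N\wedge\tau$, and $P(\tau>N)\to1$.

For $k<\tau$, equation (5) gives
$$
E_k\phi_{k+1}\le(1-c_*/\Lambda_k)\phi_k+CL^{-2},\qquad c_*=2m\alpha/C_0 . \tag{14}
$$
The constant $c_*$ does not depend on $T$. The numbers $E[\phi_k\mathbf 1_{k<\tau}]$ obey the same recursion.

**Step 2: the unit step.** If $\alpha=1$, then (14) gives $E[\phi_N\mathbf 1_{N<\tau}]\le C/L$. For large $K$, the time $N$ is therefore $(K,L)$-balanced with probability at least $1-C/K-o(1)$. Apply Lemma 7, let $L\to\infty$, and then let $K\to\infty$.

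**Step 3: short steps.** Let $\alpha<1$. By (4), there are $\zeta,\mu>0$ such that $E_k\Delta B_k\succeq3\mu I$ whenever $\phi_k\le2\zeta$ and $h_k$ is small. By (14),
$$
E[\phi_N\mathbf 1_{N<\tau}]\le\phi_0\big(1+(1-\alpha)T\big)^{-c_*}+o(1).
$$
Taking $T$ and then $L$ large, the event $\{\tau>N,\ \phi_N\le\zeta\}$ has probability as close to one as we wish. On this event, let $\tau'$ be the first $k\ge N$ at which one of the following fails:
$$
\phi_k\le2\zeta,\qquad B_{k-1}\succeq\big(c_0L/2+\mu(k-N)\big)I .
$$

Apply Lemma 4(b) from time $N$ to $B_k$, with a small constant $\theta$ and $r=\sqrt L$. With probability $1-o(1)$,
$$
B_k\succeq B_N+\big(2\mu(k-N)-n\sqrt L\big)I\qquad(N\le k\le\tau').
$$
Also, $\sum_{N\le k<\tau'}h_k^2=O(1/L)$. Lemma 4(b) with $\theta=L^{1/2}$ and $r=L^{-1/4}$ then gives $\phi_k\le\zeta+o(1)$ on the same range, with probability $1-o(1)$. Hence $\tau'=\infty$ with conditional probability $1-o(1)$.

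By (5), $\phi_{k\wedge\tau'}$ plus the tail of a convergent deterministic series is a nonnegative supermartingale, and $E\sum_{k<\tau'}q_k<\infty$. On $\{\tau'=\infty\}$, therefore, $\phi_k$ converges and $\sum q_k<\infty$ almost surely. There, (3) gives $\|B_k\|=O(k)$, so $q_k\ge c\phi_k/k$ for large $k$. The limit of $\phi_k$ must be zero. ∎

## F Proof Of Theorem 2

It suffices to find $\eta,p_*>0$, independent of the initialization, such that
$$
P(\tau_\eta<\infty\mid\mathcal F_{k_0})\ge p_*\qquad\text{for every }k_0 . \tag{15}
$$
Indeed, the event $\{\delta_k\le\eta\text{ for all }k\ge l\}$ then has conditional probability at most $1-p_*$ given any $\mathcal F_{k_0}$ with $k_0\ge l$. By Lévy's zero-one law it is null. Thus $\limsup\delta_k\ge\eta$ almost surely, and Lemma 5 gives the theorem.

If $\alpha>1$, then (4) gives $E_k\Delta\operatorname{Tr}B_k\le-c$ for $k<\tau_\eta$ when $\eta$ is small. Since $\operatorname{Tr}B_k>0$, Lemma 4(a) shows that $\tau_\eta<\infty$ almost surely.

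From now on, $\alpha=1$ and $\kappa>1$. We will steer $B_k$ to a state with one relatively small eigenvalue in a noisy direction, and show that this eigenvalue then falls further. This requires control of the error in (9) for badly conditioned matrices.

**Lemma 8 (Absorbing The Error).** *Let $F$ be admissible on $\mathcal D$, with $\mathcal LF\le-c\lambda_1^{-2}$ there. Let $L\ge1$, and suppose that each $B\in\mathcal D$ has $\lambda_n\le CL$ and $\lambda_i\ge cL$ for $i\ge2$. Put $v=x^TBx/L$. There are $\varepsilon\in(0,1)$ and $\Theta\ge2$ such that*
$$
\Psi_k=\Phi_k+\varepsilon\phi_k+\Theta V_k^4/L^3
$$
*satisfies*
$$
E_k\Delta\Psi_k\le-c(h^2+v^4),\qquad|\Delta\Psi_k|^2\le C(h^2+v^4)
$$
*whenever $B_{k-1}\in\mathcal D$ and $\delta_k$ is sufficiently small. All constants are independent of $L$ if those in the hypotheses are.*

*Proof.* The upper eigenvalue bound gives $v\le C|x|^2$ and $|x|^2/L\le Cq$. Let $w$ be a unit eigenvector for $\lambda_1$. Then $(w^Tu)^2\le q/h$, and the component of $x$ orthogonal to $w$ has squared norm at most $Cv$. Since $u=x+O(|x|^2)$, we get $|x|^2\le C(q/h+v)$ for small $\delta$. Using this twice gives
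$$
h|x|^4\le C\delta q+Chv^2 .
$$
Apply Young's inequality to $|x|^2\sqrt{hq}$ and then to $hv^2$. For $\delta$ small in terms of $\varepsilon$, the error in (9) is at most $\frac\varepsilon2(q+h^2)+C_\varepsilon v^4$.

Let $Y_k=V_k^4/L^3$. Both $V_k$ and $V_{k+1}$ equal $Lv+O(\delta)$, so
$$
\Delta Y_k=4v^3\Delta V_k+O(v^2\delta^2/L+\delta^4/L^3)=4v^3\Delta V_k+O\big(\delta(q+h^2)\big).
$$
In particular, $|\Delta Y_k|\le C(v^2+h)$. By (7), $E_k\Delta V_k\le-cv+Ch$. Since $hv^3\le v(h^2+v^4)$,
$$
E_k\Delta Y_k\le-cv^4+C\delta(q+h^2).
$$
Combine these estimates with (5) and (9). Choose first $\varepsilon$ small, then $\Theta$ large, and finally $\delta$ small. ∎

Let $w$ now be a unit vector with $w^T\Sigma w=\kappa$, and put $X_b=I-(1-b)ww^T$ for $0\le b<1$. For $b>0$, call a time $k$ *aligned* if
$$
\|B_{k-1}/L-X_b\|\le b/2\qquad\text{and}\qquad x_k^TB_{k-1}x_k\le2L^{3/4}.
$$
We choose $b$ first, then $\eta$, and then take $L$ large.

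**Step 1: from an aligned time, $\delta_k$ exceeds $\eta$ with probability at least $1/2$.** Let
$$
\mathcal D=\{B\succ0:\|B/L-X_0\|\le a\},\qquad F=\log\lambda_1 .
$$
For a small fixed $a$, the eigenvalue $\lambda_1$ is separated from the others by at least $L/2$ on $\mathcal D$. The matrix $Q$ is its spectral projector, and $\sigma:=\operatorname{Tr}(Q\Sigma)\ge(1+\kappa)/2$. The $i$th derivatives of $\lambda_1$ and $Q$ are $O(L^{1-i})$ and $O(L^{-i})$, so $F$ is admissible. Since $\lambda_1$ is a concave function of $B$,
$$
\mathcal LF\le\frac{\sigma-\sigma^2}{2\lambda_1^2}\le-c\lambda_1^{-2}.
$$
Thus Lemma 8 applies, with constants independent of $b$.

Take $b<a/2$ and $L\ge b^{-4}$. Start at an aligned time $k_2$ with $\delta_{k_2}\le\eta$. Let $\tau$ be the first time that $B_{k-1}\notin\mathcal D$ or $\delta_k>\eta$. We apply Lemma 4(b) three times, each with failure probability at most $1/6$.

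First apply it to $\Psi_k$, with a small constant $\theta$ and a large constant $r$. We have $\Psi_{k_2}\le\log(bL)+C$ and $\Psi_k\ge-\log h_k-C$. With $T_k=\sum_{j<k}h_j^2$, this gives
$$
1/h_k\le CbL\,e^{-cT_k}\qquad(k<\tau).
$$
As $h_k\le1$, we have $\sum_{k<\tau}h_k^2e^{-cT_k}\le C$. Consequently,
$$
\sum_{k<\tau}h_k=\sum_{k<\tau}\frac{h_k^2}{h_k}\le CbL,\qquad\tau-k_2=\sum_{k<\tau}\frac{h_k^2}{h_k^2}\le Cb^2L^2 .
$$

Next apply it to $V_k\ge0$, again with constant $\theta$ and $r$. By (7),
$$
\sum_{k<\tau}|x_k|^2\le C\Big(L^{3/4}+\sum_{k<\tau}h_k\Big)\le CbL .
$$

Finally apply it to $B_k$, with $\theta=1/(bL)$ and $r$ a large constant multiple of $bL$. The drift of $B_k$ is $O(|x|^2+h)$, so the preceding bounds give $\|B_k-B_{k_2}\|\le CbL$ for $k_2\le k\le\tau$.

With probability at least $1/2$, then, $\tau<\infty$ and $\|B_{\tau-1}/L-X_0\|\le Cb$. Fix $b$ so that $Cb<a$. On this event $B_{\tau-1}\in\mathcal D$, so $\delta_\tau>\eta$.

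**Step 2: from a balanced time, with probability at least some $p>0$, we reach an aligned time or $\delta_k$ exceeds $\eta$.** Let $K$ be the constant of Lemma 6. We use the function of Byrd and Nocedal [4],
$$
\psi(X)=\operatorname{Tr}(X_b^{-1}X)-\log\det(X_b^{-1}X)-n .
$$
It has compact sublevel sets in the positive definite cone, and its only critical point is its zero $X_b$. Choose $\psi_->0$ so that $\psi(X)<\psi_-$ implies $\|X-X_b\|\le b/2$. Choose $\psi_+>\psi_-$ so that $\psi\le\psi_+-1$ on $\{I/K\preceq X\preceq KI\}$. Now let
$$
\mathcal D=\{B\succ0:\psi_-\le\psi(B/L)\le\psi_+\},\qquad F(B)=-e^{-\vartheta\psi(B/L)}.
$$
By scaling and compactness, $F$ is admissible uniformly in $L$. The gradient of $\psi$ is bounded away from zero on $\mathcal D/L$, and $\Sigma\succ0$. Thus, for a large fixed $\vartheta$,
$$
\mathcal LF\le e^{-\vartheta\psi}L^{-2}(C\vartheta-c\vartheta^2)\le-c'\lambda_1^{-2},
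$$
and Lemma 8 applies.

Start at a $(K,L)$-balanced time $k_1$, and let $\tau$ be the first time that $B_{k-1}\notin\mathcal D$ or $\delta_k>\eta$. If $\tau=k_1$ and $L$ is large, the goal has already been reached. Otherwise, the stopped process $\Psi$ is bounded and has drift at most $-cL^{-2}$ before $\tau$. Lemma 4(a) gives $\tau<\infty$ almost surely and
$$
E\Psi_\tau\le E\Psi_{k_1}\le-e^{-\vartheta(\psi_+-1)}+o(1).
$$

Let $\mathcal G$ be the event that $\psi(B_{\tau-1}/L)\le\psi_+$ and $x_\tau^TB_{\tau-1}x_\tau\le2L^{3/4}$. On $\mathcal G$, either $\tau$ is aligned or $\delta_\tau>\eta$. We always have $\Psi_\tau\ge-1-C\eta$. Off $\mathcal G$ we have $\Psi_\tau\ge-e^{-\vartheta\psi_+}-C\eta$, because either $\psi(B_{\tau-1}/L)>\psi_+$ or $\Theta V_\tau^4/L^3\ge2$. Hence
$$
P(\mathcal G)\ge e^{-\vartheta\psi_+}(e^\vartheta-1)-C\eta-o(1)\ge p>0
$$
for small $\eta$ and large $L$.

**Step 3: conclusion.** Fix $\eta\le\eta_0$ small enough for Steps 1 and 2. Given $\mathcal F_{k_0}$, choose a sufficiently large integer $L\ge\|B_{k_0-1}\|$. Lemma 6, Step 2, and Step 1, applied in this order, give (15) with $p_*=p/4$. ∎

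## G Proof Of Theorem 3

By Lemma 5, $\delta_k\to0$ almost surely on $\{x_k\to0\}$. For any fixed small $\eta$, this event is therefore covered, up to a null set, by the events $\Omega_l=\{\delta_k\le\eta\text{ for all }k\ge l\}$.

**(a)** Apply Lemma 4(c) to $B_k$ from time $l$, with $\mu=0$ and $\tau=\tau_\eta$. On $\Omega_l$ this gives $B_k=\sum_{l\le j<k}E_j\Delta B_j+o(k)$. When $\delta_j\to0$, the summands tend to $\alpha(1-\alpha)\Sigma$ by (4). In the original coordinates, the limit is $\alpha(1-\alpha)\beta\Sigma$.

**(b)** Fix $0<\varepsilon<1/100$. Let $\Gamma$ be the event that, for all large $k$,
$$
k^{1/2-2\varepsilon}I\preceq B_{k-1}\preceq k^{1/2+2\varepsilon}I,\qquad\phi_k\le k^{-1/2+5\varepsilon}. \tag{16}
$$
For each $k_0\ge l$, Lemmas 6 and 7 with a sufficiently large $L$ give $P(\Omega_l\setminus\Gamma\mid\mathcal F_{k_0})\le3/4$. By Lévy's zero-one law, $\Omega_l\setminus\Gamma$ is null. Letting $\varepsilon\to0$ along a sequence proves the claims about $B_k$ and $\phi(x_k)$.

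For the averages, put $Z_k=B_kx_k+\sum_{j=0}^{k-1}g_j$. Once unit steps are taken, $B_ks_k=-g_k$, so $\Delta Z_k=\Delta B_k\,x_{k+1}=O(\delta)$. By (6),
$$
E_k\Delta Z_k=(E_k\Delta B_k)x+E_k\big[(E_{k+1}\Delta B_k)s_k\big]=O(|x|^3+\delta h).
$$
Apply Lemma 4(c) from each sufficiently late starting time, stopping when (16) first fails. Before that failure, the increments are $O(k^{-1/4+3\varepsilon})$ and the drifts are $O(k^{-3/4+8\varepsilon})$. Also $B_kx_k=O(k^{1/4+5\varepsilon})$. Hence, almost surely on $\Gamma$,
$$
\sum_{j=0}^{k-1}g_j=O(k^{1/4+8\varepsilon}).
$$

If $\phi$ is quadratic, then $g_j=x_j+e_j$. Dividing by $k$ and returning to the original coordinates gives the stated expansion.

In general, $g_j=x_j+e_j+O(|x_j|^2)$. Lemma 4(c) gives $\sum_{j<k}e_j=O(k^{1/2+\varepsilon})$, and (16) gives $\sum_{j<k}|x_j|^2=O(k^{1/2+5\varepsilon})$. Since $\varepsilon$ is arbitrary, $|\bar x_k|\le k^{-1/2+o(1)}$, and therefore $\phi(\bar x_k)\le k^{-1+o(1)}$. ∎
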